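# Optimal Spectral Modification for Cuts and $p$-Laplacians with $p<2$ via Fractional Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Koutis and Le showed that the cuts of a graph can be read, up to polylogarithmic factors, from the Laplacian spectrum of a modified graph. We show that the same is true of the nonlinear $p$-Laplacian, and we determine the exact order of the loss. Fix $1\le p<2$. For every weighted graph $G$ on $n$ vertices, one can compute in polynomial time a single graph $H$ whose ordinary Laplacian gives all variational $p$-eigenvalues of $G$, all its $p$-capacities, and its smallest generalized $p$-eigenvalue against every demand graph, within a factor $O(\log^{3-p}n)$. For generalized eigenvalues this factor is optimal, while for $p>2$ a polynomial factor can be necessary.

When the weights are polynomially bounded, there exists such an $H$ of a simple form: the $(p/2)$-th power of the Laplacian of a reweighted copy of $G$. For cuts ($p=1$), a plain sweep over its eigenvector is an $O(\log^2n)$-approximation. If $G$ also has inverse polylogarithmic spectral gap, the eigenvalue loss for cuts falls to $O(\sqrt{\log n}\,(\log\log n)^{3/2})$, which is optimal up to the last factor.

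## 1 Introduction

Spectral clustering replaces a cut objective by a quadratic one. The replacement makes the problem easy to solve, but it costs a square root in the Cheeger inequality, and on some graphs the resulting cuts are polynomially far from optimal [12] (see also [24]).

Two remedies have been proposed. The first changes the *operator*. It uses the $p$-Laplacian with $1\le p<2$, whose eigenvalues track cuts more closely as $p$ decreases [2, 6, 21], at the price of a nonconvex eigenproblem. The second, due to Koutis and Le [13], changes the *graph*. From a Räcke tree [17] they derive a 'spectral maximizer', which has roughly the cuts of the input and eigenvalues roughly as large as those cuts permit. Their construction is tied to cuts, its polylogarithmic loss is left unspecified, and their guarantee concerns the eigenvalue and not the cut found from the eigenvector.

This paper shows that the second remedy contains the first. For each $1\le p<2$, the nonlinear spectrum of any graph is close to the linear spectrum of one modified graph. We find the best possible distortion for such a modification, and we obtain it without trees, from edge reweightings and matrix powers.

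## 2 Fractional Modification: Overview and Context

Graphs are undirected and have nonnegative weights. The input $G=(V,E,w)$ is connected, with $n\ge2$ vertices and $m$ edges. Unless stated otherwise, $p\in[1,2)$ is fixed, and implied constants may depend on it.

### 2.1 Energies and Domination

The **$p$-energy** of a vector $x\in\mathbb R^V$ is
$$\mathcal E_p(G,x)=\sum_{uv\in E}w_{uv}|x(u)-x(v)|^p .$$
Thus $\mathcal E_2(G,x)=x^TL_Gx$, where $L_G$ is the Laplacian. For every $p$, the energy of the indicator of a set $S$ is $cut_G(S)$.

We write $B\preceq_pG$ if $\mathcal E_p(B,x)\le\mathcal E_p(G,x)$ for all $x$. For $p=2$ this is spectral domination. For $p=1$ it is domination of all cuts, by the coarea formula $\mathcal E_1(G,x)=\int cut_G(\{x>t\})\,dt$.

### 2.2 Fractional Powers as Maximizers

Let $G$ be the cycle. Its second Laplacian eigenvalue is $\Theta(n^{-2})$, and its second $p$-eigenvalue is $\Theta(n^{-p})$. This suggests the matrix $L_G^{p/2}$, which is itself the Laplacian of a complete graph, with weight $\Theta(k^{-1-p})$ between vertices at distance $k$. For $p=1$ it is a smooth counterpart of the graph that [13] derives from a binary tree.

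In general, taking a power destroys cuts. If $G$ consists of two equal cliques joined by an edge, the square root of the normalized Laplacian turns that edge into a cut of weight $\Omega(n)$. We repair this by giving the edges *lengths* before taking the power, so that bottlenecks can be made long.

The proof has three parts. First, for any lengths in a bounded range, a vector of small quadratic form in the fractional power can be thresholded into vectors of small $p$-energy. Second, an entropy argument shows that the edges of the fractional power are short on average, in the metric defined by those same lengths. Third, a fixed point gives lengths for which the edges are short on average in *every* metric.

### 2.3 Contributions and Perspective

Our main contribution is the existence of maximizers for all $1\le p<2$ with the optimal distortion $\Theta(\log^{3-p}n)$. We know of no earlier result of this kind for $1<p<2$, even with an unspecified polylogarithmic loss. Deidda, Segala and Putti [9] relate $p$-eigenpairs to linear eigenpairs of reweighted graphs, but the weights depend on the eigenpair. Saito and Herbster [19] approximate pairwise $p$-resistances through the Laplacian pseudoinverse, within a factor that depends on the graph. See [10] for a survey of the nonlinear theory.

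For $p=1$, the distortion in [13] is the quality of a tree times its diameter. This is $O(\log^2n\log\log n)$ with the trees of Räcke and Shah [18]; see [23] for recent work on such trees. We prove that the eigenvector itself yields a good cut, and we obtain *sublogarithmic* distortion for polynomially weighted graphs with inverse polylogarithmic spectral gap. On those graphs one modification, chosen before the demands are known, nearly matches the $O(\sqrt{\log n})$ ratio that semidefinite programming achieves for one demand graph at a time [4, 7].

Cut-dominated matrices also appear in the work of Anari and Oveis Gharan [3], and reweighted eigenvalues in that of Kwok, Lau and Tung [14]. Several of our tools are classical. The form of the reweighting is familiar from Lewis weights [8] and intrinsic metrics [5]. The comparison of displacement with entropy goes back to Nash [16], and the use of heat flow to reverse the Cheeger inequality to Ledoux [15]. Soft thresholding of frequency components is standard in signal processing [11]. Our main lower bound uses sets of critical dimension, as in potential theory [1].

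## 3 Fractional Graphs, $p$-Maximizers and Cheeger Inequalities

We state the results first. The main proofs are in Section 3.4. The extension to arbitrary weights and the lower bounds are proved in Section 5.

### 3.1 Definitions of Graph Objects

**Definition 3.1** ($p$-Maximizer)**.** *A graph $H$ on $V$ is a $p$-maximizer of $G$ with distortion $\alpha$ if:*

*(i) every graph $B$ with $B\preceq_pG$ satisfies $B\preceq_2H$;*

*(ii) $H\preceq_p\alpha G$.*

For $p=1$ these are the two properties established in [13], after rescaling.

**Definition 3.2** (Fractional Graph)**.** *Given lengths $\ell_e>0$ on the edges of $G$, put*
$$c_e=w_e\ell_e^{\,p-2},\qquad \mu(u)=\sum_{e\ni u}w_e\ell_e^{\,p},\qquad M=\mathrm{diag}(\mu),\qquad A=M^{-1}L_c ,$$
*where $L_c$ is the Laplacian with weights $c$. The fractional graph $F_\ell$ is the graph with Laplacian $MA^{p/2}$.*

The matrix $A$ is self-adjoint and positive semidefinite for the norm $\|x\|_\mu^2=\sum_u\mu(u)x(u)^2$. The matrices $e^{-tA}$ are the transition matrices of a reversible Markov chain. For a constant $\kappa>0$ and all $a\ge0$ we have $a^{p/2}=\kappa\int_0^\infty(1-e^{-ta})\,t^{-1-p/2}dt$. Hence $MA^{p/2}$ is indeed a Laplacian, with edge weights
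$$F_\ell(u,v)=\kappa\,\mu(u)\int_0^\infty e^{-tA}(u,v)\,t^{-1-p/2}\,dt. \tag{1}$$

**Parameters.** Suppose that the weights of $G$ lie in $[1,U]$, and let $\gamma\le2$ be the second eigenvalue of its normalized Laplacian. We set
$$N=nU,\qquad T=\lceil2\gamma^{-1}\ln(2N^2)\rceil,\qquad K=\ln T.$$
Then $T\ge3$. The Cheeger inequality gives $\gamma\ge N^{-O(1)}$, so $K=O(\log N)$ always holds. If $U=n^{O(1)}$ and $\gamma\ge(\log n)^{-O(1)}$, then $K=O(\log\log n)$.

### 3.2 Properties of $p$-Maximizers

**Theorem 3.1** (Fractional Maximizers)**.** *Let $G$ have weights in $[1,U]$. There exist lengths $\ell\in[1/T,1]^E$ such that a multiple of $F_\ell$ is a $p$-maximizer of $G$ with distortion*
$$O\big(K^{3-3p/2}(\log N)^{p/2}\big).$$

**Theorem 3.2** (Optimal Distortion)**.**

*(a) Every $G$, with arbitrary weights, has a $p$-maximizer with distortion $O(\log^{3-p}n)$.*

*(b) Every $p$-maximizer of the unweighted $2^k\times2^k$ torus has distortion $\Omega(\log^{3-p}n)$.*

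*(c) Every $1$-maximizer of the hypercube has distortion $\Omega(\sqrt{\log n})$.*

The hypercube has $\gamma=2/\log_2n$, so Theorem 3.1 gives it distortion $O(\sqrt{\log n}\,(\log\log n)^{3/2})$ for $p=1$. The lower bounds also apply to constructions with auxiliary vertices, since eliminating those vertices leaves a graph on $V$.

### 3.3 Cheeger Inequalities for $p$-Maximizers

**Definition 3.3** (Generalized $p$-Eigenvalue)**.** *For a graph $B$ on $V$ with at least one edge, $\Lambda_p(G,B)$ is the infimum of $\mathcal E_p(G,x)/\mathcal E_p(B,x)$ over the vectors $x$ with $\mathcal E_p(B,x)>0$.*

Thus $\Lambda_1(G,B)$ is the generalized conductance $\min_Scut_G(S)/cut_B(S)$, and $\Lambda_2(G,B)$ is an ordinary generalized eigenvalue.

**Theorem 3.3** (Linear Cheeger Inequality)**.** *For $1\le p<2$, a graph $H$ is a $p$-maximizer of $G$ with distortion $\alpha$ if and only if, for all $B$,*
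$$\Lambda_p(G,B)\le\Lambda_2(H,B)\le\alpha\,\Lambda_p(G,B). \tag{2}$$
*In that case $G\preceq_pH\preceq_p\alpha G$, so the cuts of $G$ and $H$ agree within a factor $\alpha$. For $p>2$ and $G$ the unweighted path, (2) forces $\alpha\ge(n-1)^{p-2}$.*

**Definition 3.4** (Capacities and Variational Eigenvalues)**.** *For disjoint nonempty sets $S,S'$, let $\mathrm{cap}_p(G;S,S')$ be the least $p$-energy of a vector equal to $1$ on $S$ and $0$ on $S'$. For positive vertex weights $\nu$ and $1\le k\le n$, let*
$$\lambda_{k,p}(G,\nu)=\inf_\Sigma\ \max_{x\in\Sigma}\frac{\mathcal E_p(G,x)}{\sum_u\nu(u)|x(u)|^p},$$
*where $\Sigma$ ranges over the compact symmetric subsets of $\mathbb R^V\setminus\{0\}$ of Krasnoselskii genus at least $k$.*

We need three standard facts about the genus [21]. An odd continuous map that avoids $0$ cannot decrease it. The unit sphere of a $k$-dimensional subspace has genus $k$. Finally, $\lambda_{k,2}(H,\nu)$ is the $k$-th eigenvalue of $L_Hx=\lambda\,\mathrm{diag}(\nu)x$.

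**Theorem 3.4** (Linearization of the Spectrum)**.** *Let $H$ be a $p$-maximizer of $G$ with distortion $\alpha$. For all $S,S'$, all $\nu$ and all $k$,*
$$\mathrm{cap}_p(G;S,S')\le\mathrm{cap}_2(H;S,S')\le\alpha\,\mathrm{cap}_p(G;S,S'),$$
$$\tfrac1{16}\lambda_{k,p}(G,\nu)\le\lambda_{k,2}(H,\nu)\le2\alpha\,\lambda_{k,p}(G,\nu).$$

The last theorem concerns the standard clustering algorithm, run unchanged on the modified graph.

**Theorem 3.5** (Plain Sweep)**.** *Let $p=1$, let $G$ have weights in $[1,U]$, and let $H$ be the maximizer constructed for Theorem 3.1. For every $B$, each eigenvector $x$ attaining $\Lambda_2(H,B)$ has a level set $S=\{x>t\}$ with*
$$cut_G(S)/cut_B(S)\le O(K\log N)\cdot\Lambda_1(G,B).$$

Normalized cut is the case in which $B(u,v)$ is proportional to $\deg_G(u)\deg_G(v)$.

### 3.4 Proofs

**Lemma 3.1** (after Schoenberg [20])**.** *If $B\preceq_2H$, then $B\preceq_pH$.*

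*Proof.* Up to a constant factor, $|a-b|^p$ equals $\int_0^\infty|e^{isa}-e^{isb}|^2s^{-1-p}ds$. Apply the hypothesis to the vectors $\cos(sx)$ and $\sin(sx)$, and integrate. □

In the next three lemmas, $G$ has weights in $[1,U]$ and the lengths lie in $[1/T,1]$. We then have $c_e\ge w_e$ and $\mu\le\deg_G$, so the nonzero eigenvalues of $A$ are at least $\gamma\ge1/T$. Since $\sum_{e\ni u}c_e\le T^2\mu(u)$, they are at most $2T^2$. Also $\mu(V)/\mu(u)\le T^2N^2$ for every $u$.

Let $J=O(K)$ be the number of intervals $[4^k,4^{k+1})$ that meet $[1/T,2T^2]$. Write a vector as $x=\bar x+\sum_kx_k$, where $\bar x$ is constant and $x_k$ is the projection of $x$ on the eigenspaces of $A$ with eigenvalues in $[4^k,4^{k+1})$. For $t>0$ define, coordinatewise,
$$y_t=\bar x+\sum_k\mathrm{sign}(x_k)\,\big(|x_k|-t/J\big)_+ . \tag{3}$$
Sums over $t$ below range over all integer powers of two.

**Lemma 3.2** (Thresholding)**.** *There is a constant $C_p$ such that, for all $x$ and all graphs $B$,*
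$$\sum_tt^{2-p}\mathcal E_p(B,y_t)\ge\tfrac1{16}\mathcal E_2(B,x),\qquad \sum_tt^{2-p}\mathcal E_p(G,y_t)\le C_pJ^{2-p}\,\mathcal E_2(F_\ell,x).$$

*Proof.* We have $\|y_t-x\|_\infty\le t$. Let $\delta=|x(u)-x(v)|>0$, and take $t\in(\delta/8,\delta/4]$. Then
$$t^{2-p}|y_t(u)-y_t(v)|^p\ge(\delta/8)^{2-p}(\delta/2)^p\ge\delta^2/16 .$$
This proves the first inequality.

For the second, put $\varepsilon_k=2^{kp}\|x_k\|_\mu^2$, so that $\sum_k\varepsilon_k\le\mathcal E_2(F_\ell,x)$. Give each edge $e$ the measure $w_e\ell_e^p$. Let $\int$ and $\|\cdot\|$ denote the integral and the $L^2$ norm for this measure. For $e=uv$ define
$$a_k(e)=\max(|x_k(u)|,|x_k(v)|),\qquad g_k(e)=|x_k(u)-x_k(v)|/\ell_e .$$
We have $\|a_k\|\le\|x_k\|_\mu$ and $\|g_k\|^2=x_k^TL_cx_k\le4^{k+1}\|x_k\|_\mu^2$. That is,
$$\|a_k\|\le2^{-kp/2}\varepsilon_k^{1/2},\qquad\|g_k\|\le2\cdot2^{k(1-p/2)}\varepsilon_k^{1/2}. \tag{4}$$
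Soft thresholding is $1$-Lipschitz, and it vanishes at both ends of $e$ when $t\ge Ja_k(e)$. Hence
$$\mathcal E_p(G,y_t)\le\int\Big(\sum_kg_k\mathbf 1[t<Ja_k]\Big)^p .$$
Note also that $\sum_{t<Ja_k}t^{2-p}=O((Ja_k)^{2-p})$.

If $p=1$, the sum to be bounded is therefore at most $O(J)\sum_k\|g_k\|\|a_k\|\le O(J)\sum_k\varepsilon_k$.

If $1<p<2$, telescoping the $p$-th powers of the partial sums gives, for nonnegative $b_k$,
$$\Big(\sum_kb_k\Big)^p\le p\sum_kb_k\Big(\sum_{j\le k}b_j\Big)^{p-1}\le p\sum_{j\le k}b_kb_j^{p-1}.$$
So the sum is at most $O(J^{2-p})\sum_{j\le k}\int g_k\,g_j^{p-1}a_k^{2-p}$. Apply Hölder's inequality with exponents $2$, $\frac2{p-1}$ and $\frac2{2-p}$, and then (4):
$$\int g_k\,g_j^{p-1}a_k^{2-p}\le\|g_k\|\,\|g_j\|^{p-1}\|a_k\|^{2-p}\le4\cdot2^{-(k-j)(p-1)(1-p/2)}\,\varepsilon_k^{(3-p)/2}\varepsilon_j^{(p-1)/2}.$$
The product of the last two factors is at most $\varepsilon_k+\varepsilon_j$. Summing the geometric series in $k-j$ completes the proof. □

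We next consider heat flow from a vertex $o$. Let $h_t=e^{-tA}\mathbf 1_o/\mu(o)$. By reversibility, $\mu(v)h_t(v)=e^{-tA}(o,v)$, which is a probability distribution in $v$. At each time $t>0$, name the ends of each edge $e=uv$ so that $h_t(u)\ge h_t(v)$, and put
$$I(t)=\sum_{e=uv}c_e\frac{(h_t(u)-h_t(v))^2}{h_t(u)} .$$
Since $c_e\ell_e^2=w_e\ell_e^p$, every nonnegative function $\psi$ satisfies
$$\sum_{e=uv}c_e\ell_e^2\,\psi(u)\le\sum_{u\in V}\mu(u)\psi(u). \tag{5}$$
Let $\rho$ be the shortest-path metric of the lengths $\ell$.

**Lemma 3.3** (Heat Flow)**.** *For every vertex $o$:*

*(a) $I(t)\le T^2$ for all $t$, and $\int_0^\infty I(t)\,dt=O(\log N)$.*

*(b) $\sum_vF_\ell(o,v)\min(1,\rho(o,v))^p\le\beta\,\mu(o)$, where $\beta=O\big(K^{1-p/2}(\log N)^{p/2}\big)$ does not depend on $\ell$ or $o$.*

*Proof.* (a) By (5) and $\ell_e\ge1/T$, we have $I(t)\le\sum_ec_eh_t(u)\le T^2$. The derivative of $\sum_v\mu(v)h_t(v)\ln h_t(v)$ is
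$$-\sum_{e=uv}c_e\,(h_t(u)-h_t(v))\ln\frac{h_t(u)}{h_t(v)}\le-I(t).$$
This entropy starts at $-\ln\mu(o)$ and tends to $-\ln\mu(V)$. Thus $\int I\le\ln(\mu(V)/\mu(o))\le\ln(T^2N^2)$.

(b) Write $\rho_v=\rho(o,v)$ and $D(t)^2=\sum_v\mu(v)h_t(v)\rho_v^2$. Along an edge, $\rho_v^2-\rho_u^2\le2\rho_u\ell_e+\ell_e^2$. By Cauchy–Schwarz and (5),
$$
\begin{aligned}
(D^2)'&=\sum_{e=uv}c_e\,(h_t(u)-h_t(v))(\rho_v^2-\rho_u^2)\\
&\le2\sqrt I\,\Big(\sum_ec_e\ell_e^2h_t(u)\rho_u^2\Big)^{1/2}+\sum_ec_e\ell_e^2h_t(u)\ \le\ 2\sqrt I\,D+1 .
\end{aligned}
$$
Wherever $D(t)>\sqrt t$, the derivative of $D(t)-\sqrt t$ is therefore at most $\sqrt{I(t)}$. As $D(0)=0$, we obtain
$$D(t)\le\sqrt t+\int_0^t\sqrt{I(s)}\,ds. \tag{6}$$

By (1), it suffices to bound $\int_0^\infty\mathbb E[\min(1,\rho_v)^p]\,t^{-1-p/2}dt$, where $v$ has distribution $\mu h_t$. We split the range into three parts.

The range $t\ge1$ contributes $O(1)$.

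For $t\le T^{-2}$, part (a) and (6) give $D(t)\le2\sqrt t$. Nonzero distances are at least $1/T$, so $\mathbb E\rho_v^p\le T^{2-p}D^2\le4T^{2-p}t$. This range also contributes $O(1)$.

For the middle range we use Hardy's inequality $\int_0^\infty\big(\frac1t\int_0^tf\big)^2dt\le4\int_0^\infty f^2$, with $f=\sqrt I$. Together with (6), it gives
$$\int_{T^{-2}}^1\frac{D^2}{t}\,\frac{dt}t\le4K+8\int_0^\infty I=O(\log N).$$
Now $\mathbb E\rho_v^p\le D^p$, and $dt/t$ has mass $2K$ on this range. By Hölder's inequality, the contribution is at most
$$\int_{T^{-2}}^1\Big(\frac{D^2}t\Big)^{p/2}\frac{dt}t\le(2K)^{1-p/2}\,O(\log N)^{p/2}.\qquad\square$$

Let $\pi(u)=\deg_G(u)/vol(V)$. Given a metric $d$ on $V$, define
$$r(u)=\sum_v\pi(v)d(u,v),\qquad\hat d(u,v)=\frac{d(u,v)}{r(u)+r(v)+d(u,v)},\qquad\ell_{uv}=\frac1T+\hat d(u,v). \tag{7}$$
Since $d(u,v)\le r(u)+r(v)$, we have $\hat d\le1/2$. So these lengths lie in $[1/T,1]$.

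**Lemma 3.4** (Lengths from a Metric)**.** *For the lengths (7),*
$$\sum_{\{u,v\}}F_\ell(u,v)\,d(u,v)^p\le64\beta\sum_{e\in E}w_e\,d(e)^p .$$

*Proof.* The function $\hat d$ is a Steinhaus transform of $d$, and we recall why it is a metric. Put $a=d(u,q)$ and $b=d(q,v)$. Then $\hat d(u,v)\le(a+b)/(r(u)+r(v)+a+b)$. This is at most $\hat d(u,q)+\hat d(q,v)$, because $r(q)\le r(v)+b$ and $r(q)\le r(u)+a$.

It follows that $\hat d\le\min(1,\rho)$. Since $d(u,v)\le2(r(u)+r(v))\,\hat d(u,v)$, we get
$$d(u,v)^p\le8\,(r(u)^p+r(v)^p)\min(1,\rho(u,v))^p .$$
By Lemma 3.3(b), the left side of the claim is at most $8\beta\sum_u\mu(u)r(u)^p$.

Let $W=\sum_ew_ed(e)^p$. For $e\ni u$ we have $r(u)\ell_e\le r(u)/T+d(e)$, so
$$\sum_u\mu(u)r(u)^p\le2T^{-p}\sum_u\deg_G(u)r(u)^p+4W. \tag{8}$$
Let $Z_0,\dots,Z_T$ be the stationary lazy random walk on $G$. Since $(1-\gamma/2)^T\le\frac12\min_u\pi(u)$, the pair $(Z_0,Z_T)$ equals $(u,v)$ with probability at least $\pi(u)\pi(v)/2$. By Jensen's inequality and the triangle inequality,
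$$\sum_u\pi(u)r(u)^p\le2\,\mathbb E\,d(Z_0,Z_T)^p\le2T^p\,\mathbb E\,d(Z_0,Z_1)^p=2T^pW/vol(V).$$
So the right side of (8) is at most $8W$. □

We can now prove the theorems.

*Proof.* (of Theorem 3.1) Let $\Delta=\{z\in\mathbb R^E:z_e\ge\frac1{2m},\ \sum_ez_e=1\}$. For $z\in\Delta$, let $d_z$ be the shortest-path metric of the edge lengths $(z_e/w_e)^{1/p}$. Let $F^z$ be the fractional graph obtained from $d_z$ through (7), and put
$$\Phi(z,z')=\sum_{\{u,v\}}F^z(u,v)\,d_{z'}(u,v)^p .$$
The function $\Phi$ is continuous. It is concave in $z'$, because $d_{z'}(u,v)^p$ is the minimum, over paths, of the concave functions $(\sum_e(z'_e/w_e)^{1/p})^p$. Since $\sum_ew_ed_z(e)^p\le1$, Lemma 3.4 gives $\Phi(z,z)\le64\beta$.

Apply Kakutani's fixed point theorem to $z\mapsto\arg\max_{z'}\Phi(z,z')$. We get a point $z$ with $\Phi(z,z')\le64\beta$ for all $z'\in\Delta$. Let $F=F^z$.

Given $x$ with $\mathcal E_p(G,x)=1$, choose $z'_{uv}=\frac1{2m}+\frac12w_{uv}|x(u)-x(v)|^p$. Then $d_{z'}(u,v)^p\ge\frac12|x(u)-x(v)|^p$ for all pairs. Hence
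$$F\preceq_p128\beta\,G. \tag{9}$$

Set $H=16C_pJ^{2-p}F$. If $B\preceq_pG$, the two inequalities of Lemma 3.2 give $B\preceq_2H$. By (9), the distortion is $O(J^{2-p}\beta)$, which is the stated bound. □

*Proof.* (of Theorem 3.3) By scaling $B$, property (i) of Definition 3.1 is equivalent to the left inequality in (2). Property (ii) and Lemma 3.1 give $\Lambda_2(H,B)\le\Lambda_p(H,B)\le\alpha\Lambda_p(G,B)$. Conversely, the right inequality with $B=H$ is property (ii). Property (i) with $B=G$ gives $G\preceq_2H$, and hence $G\preceq_pH$.

Now let $p>2$, let $G$ be the path on $1,\dots,n$, and let $B$ be a unit edge $uv$. Then $\Lambda_p(G,B)=|u-v|^{1-p}$, while $1/\Lambda_2(H,B)$ is the effective resistance $R_H(u,v)$. By (2), $R_H(i,i+1)\le1$ and $R_H(1,n)\ge(n-1)^{p-1}/\alpha$. Effective resistance is a metric, so $\alpha\ge(n-1)^{p-2}$. □

*Proof.* (of Theorem 3.4) We begin with the upper bounds. If $0\le x\le1$, then $\mathcal E_2(H,x)\le\mathcal E_p(H,x)\le\alpha\,\mathcal E_p(G,x)$, which settles capacities. For eigenvalues, use the odd continuous map $x\mapsto y=\mathrm{sign}(x)|x|^{p/2}$. It satisfies $y^2=|x|^p$ and $|y(u)-y(v)|^2\le2|x(u)-x(v)|^p$.

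For the lower bounds, let $\mathcal C$ be the convex cone generated by the functions $\{u,v\}\mapsto|y(u)-y(v)|^p$, for $y\in\mathbb R^V$. If $\omega\in\mathcal C$, then $\omega^{1/p}$ obeys the triangle inequality. We view graphs as vectors indexed by pairs, and we write $\delta_x(u,v)=(x(u)-x(v))^2$.

*Claim.* If $\mathcal E_2(H,x)<q$, then some $\omega\in\mathcal C$ has $\omega>\delta_x$ on all pairs and $\langle G,\omega\rangle<q$.

Suppose not. Separate the cone $\{(\omega,\langle G,\omega\rangle):\omega\in\mathcal C\}$ from the open convex set $\{(\omega,s):\omega>\delta_x,\ s<q\}$. This gives $B\ge0$ and $\tau\ge0$, not both zero, such that $\langle B,\omega\rangle\le\tau\langle G,\omega\rangle$ on $\mathcal C$ and $\langle B,\delta_x\rangle\ge\tau q$. Since $\mathcal C$ has a strictly positive element, $\tau>0$. Then $B/\tau\preceq_pG$ and $\mathcal E_2(B/\tau,x)\ge q$, contrary to property (i). This proves the claim.

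For capacities, apply the claim to the vector attaining $\mathrm{cap}_2(H;S,S')$, with any larger $q$. The vector $u\mapsto\min(1,\min_{v\in S'}\omega(u,v)^{1/p})$ equals $1$ on $S$ and $0$ on $S'$. Its $p$-energy in $G$ is less than $q$.

For eigenvalues, let $q>\lambda_{k,2}(H,\nu)$. Let $\Sigma$ be the $\nu$-unit sphere in the span of the first $k$ eigenvectors. An $\omega$ that satisfies the claim for $x\in\Sigma$ also does so near $x$ and near $-x$. The conditions on $\omega$ are convex, so an even partition of unity on $\Sigma$ gives a continuous choice $\omega_x$ with $\omega_{-x}=\omega_x$. Writing $x_\pm$ for the positive and negative parts, define
$$\xi^\pm(u)=\min_v\big(\omega_x(u,v)^{1/p}+x_\pm(v)^{2/p}\big),\qquad\xi=\xi^+-\xi^- .$$
The choice $v=u$ shows that $\xi^\pm\le x_\pm^{2/p}$. The inequality $x_\pm(u)\le|x(u)-x(v)|+x_\pm(v)$ shows that $\xi^\pm\ge\frac12x_\pm^{2/p}$. Thus $|\xi|^p\ge x^2/4$.

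Both $\xi^\pm$ are $1$-Lipschitz for $\omega_x^{1/p}$, so $\mathcal E_p(G,\xi)\le4q$. The map $x\mapsto\xi$ is odd and continuous. Therefore $\lambda_{k,p}(G,\nu)\le16q$. □

*Proof.* (of Theorem 3.5) We first show that the heat flow from any vertex $o$ satisfies
$$\int_0^\infty t^{-1/2}\,\mathcal E_1(G,h_t)\,dt=O\big(\sqrt{K\log N}\big). \tag{10}$$
For $p=1$ we have $w_e=c_e\ell_e$. So Cauchy–Schwarz and (5) give $\mathcal E_1(G,h_t)\le\sqrt{I(t)}$. By Lemma 3.3(a), the range $t\le T^{-2}$ contributes at most $2$. The range $T^{-2}\le t\le T^3$ contributes at most $(5K\int I)^{1/2}$.

For the remaining range, the bounds on the eigenvalues of $A$ give
$$\mathcal E_1(G,h_t)\le\big(\tfrac12\mu(V)\cdot h_t^TL_ch_t\big)^{1/2}\le Te^{-t/T}\big(\mu(V)/\mu(o)\big)^{1/2}\le T^2Ne^{-t/T}.$$
Since $N\le e^T$, the range $t\ge T^3$ contributes $O(1)$. This proves (10).

The eigenvector satisfies $MA^{1/2}x=\Lambda b$, where $b=L_Bx$ and $\Lambda=\Lambda_2(F,B)$. The entries of $b$ sum to zero, and $\|b\|_1\le2\,\mathcal E_1(B,x)$. Up to an additive constant,
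$$x=\frac{\Lambda}{\Gamma(1/2)}\int_0^\infty t^{-1/2}e^{-tA}M^{-1}b\,dt .$$
Here $e^{-tA}M^{-1}b$ is the sum over $o$ of $b(o)$ times the heat flow from $o$. Since $\mathcal E_1(G,\cdot)$ is a seminorm, (10) yields
$$\mathcal E_1(G,x)\le O\big(\sqrt{K\log N}\big)\,\Lambda_2(F,B)\,\mathcal E_1(B,x). \tag{11}$$
Testing (9) on an optimal cut gives $\Lambda_2(F,B)\le O(\sqrt{K\log N})\,\Lambda_1(G,B)$. The coarea formula now supplies the level set. □

## 4 A Fractional Modification Algorithm

Only the fixed point in the proof of Theorem 3.1 is nonconstructive. We replace it with online gradient ascent, which returns an average of fractional graphs. We work with real arithmetic, and we treat real powers and symmetric eigendecompositions as polynomial-time primitives.

```
procedure FRACTIONAL_MODIFY(G, p)
    z ← (1/m, ..., 1/m)
    for i = 1 : R do
        d ← shortest-path metric of the lengths (z_e / w_e)^(1/p)
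        F_i ← fractional graph for the lengths (7)
        g ← a supergradient of z' ↦ Φ(z, z') at z' = z
        z ← Euclidean projection of z + ηg onto Δ
    end for
    return H = 16 C_p J^(2−p) (F_1 + ... + F_R) / R
```

**Theorem 4.1** (Construction and Rounding)**.** *Let $G$ have weights in $[1,U]$. For suitable $\eta$ and $R=N^{O(1)}$, the procedure runs in time $N^{O(1)}$, and:*

*(a) $H$ is a $p$-maximizer with distortion $\alpha=O(K^{3-3p/2}(\log N)^{p/2})$.*

*(b) Given any $B$ and an eigenvector attaining $\Lambda_2(H,B)$, one can find in time $N^{O(1)}$ a vector $y$ with $\mathcal E_p(G,y)/\mathcal E_p(B,y)\le\alpha\Lambda_p(G,B)$. For $p=1$, one can take $y$ to be the indicator of a set.*

*(c) For $p=1$ and any $B$, the conclusion of Theorem 3.5 holds for the graph $F_i$ with the least $\Lambda_2(F_i,B)$.*

*Proof.* (a) We use Zinkevich's theorem [22]. Suppose that concave gain functions on a convex set of diameter at most $2$ have supergradients of norm at most $L$. Then $R$ rounds of projected gradient ascent with $\eta=2/(L\sqrt R)$ have average gain within $2L/\sqrt R$ of that of any fixed point of the set.

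A supergradient of $d_{z'}(u,v)^p$ is obtained by differentiating along a shortest path. On $\Delta$ its entries are at most $2mn$. The total weight of $F_i$ is at most $2T^2vol(V)$. So $L=N^{O(1)}$, and $R=N^{O(1)}$ rounds give
$$\max_{z'\in\Delta}\frac1R\sum_i\Phi(z_i,z')\le\frac1R\sum_i\Phi(z_i,z_i)+1\le64\beta+1,$$
where $z_i$ is the point used in round $i$. Property (ii) follows as in (9). Property (i) holds for each $16C_pJ^{2-p}F_i$ by Lemma 3.2, and hence for their average.

(b) Let $x$ be the eigenvector, and choose the $i$ that minimizes $\mathcal E_2(F_i,x)$. Form the vectors (3) for this $F_i$, using only the $O(n^2)$ values of $t$ that occur in the first paragraph of the proof of Lemma 3.2. Both inequalities of the lemma hold for this finite sum. So one of these vectors has ratio at most $\mathcal E_2(H,x)/\mathcal E_2(B,x)\le\alpha\Lambda_p(G,B)$. For $p=1$, take its best level set.

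(c) For an optimal cut $S$, some $i$ has $cut_{F_i}(S)\le O(\sqrt{K\log N})\,cut_G(S)$. Inequality (11) holds for all lengths in $[1/T,1]$, so the proof of Theorem 3.5 applies. □

With the reduction of Section 5.1, part (a) computes the maximizer of Theorem 3.2(a) in time polynomial in $n$, for arbitrary weights.

## Conclusion

For $1\le p<2$, one modified graph reproduces the eigenvalues and capacities of the $p$-Laplacian through its ordinary Laplacian. The optimal distortion of a maximizer is $\Theta(\log^{3-p}n)$, and fractional powers of reweighted Laplacians attain it. Our lower bounds concern the inequality for all demand graphs, so a smaller loss may be possible for capacities or variational eigenvalues alone. Our algorithm is polynomial but far from linear, and we have not tested it experimentally. It remains open whether the single reweighting of Theorem 3.1 can be found efficiently.

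## References

[1] D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

[2] S. Amghibech. Eigenvalues of the discrete $p$-Laplacian for graphs. *Ars Combin.*, 2003.

[3] N. Anari and S. Oveis Gharan. Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP. In *FOCS*, 2015.

[4] S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *J. ACM*, 2009.

[5] F. Bauer, M. Keller, and R. Wojciechowski. Cheeger inequalities for unbounded graph Laplacians. *J. Eur. Math. Soc.*, 2015.

[6] T. Bühler and M. Hein. Spectral clustering based on the graph $p$-Laplacian. In *ICML*, 2009.

[7] A. Chang, A. Naor, and K. Ren. Optimal rounding for sparsest cut. In *STOC*, 2025.

[8] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

[9] P. Deidda, N. Segala, and M. Putti. Graph $p$-Laplacian eigenpairs as saddle points of a family of spectral energy functions. arXiv:2405.07056.

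[10] P. Deidda, F. Tudisco, and D. Zhang. Nonlinear spectral graph theory. arXiv:2504.03566.

[11] D. L. Donoho. De-noising by soft-thresholding. *IEEE Trans. Inform. Theory*, 1995.

[12] S. Guattery and G. L. Miller. On the quality of spectral separators. *SIAM J. Matrix Anal. Appl.*, 1998.

[13] I. Koutis and H. Le. Spectral modification of graphs for improved spectral clustering. In *NeurIPS*, 2019.

[14] T. C. Kwok, L. C. Lau, and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. In *FOCS*, 2022.

[15] M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proc. Amer. Math. Soc.*, 1994.

[16] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.

[17] H. Räcke. Minimizing congestion in general networks. In *FOCS*, 2002.

[18] H. Räcke and C. Shah. Improved guarantees for tree cut sparsifiers. In *ESA*, 2014.

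[19] S. Saito and M. Herbster. Multi-class graph clustering via approximated effective $p$-resistance. arXiv:2306.08617.

[20] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

[21] F. Tudisco and M. Hein. A nodal domain theorem and a higher-order Cheeger inequality for the graph $p$-Laplacian. *J. Spectr. Theory*, 2018.

[22] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

[23] One tree for all cuts: tight bounds and polynomial-time constructions. arXiv:2612.47002.

[24] Polynomial lower bounds on eigenvector sweeps for sparsest cut. arXiv:2612.36995.

## 5 Supplementary Theory

### 5.1 Arbitrary Weights

*Proof.* (of Theorem 3.2(a)) Let $Q=n^6$. An edge has *class* $i$ if its weight lies in $[Q^i,Q^{i+1})$. The *level* of a pair of vertices is the largest $i$ such that edges of class at least $i$ connect the pair. At most $n-1$ levels occur.

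For each level $i$, let $G_i$ consist of the edges of class at least $i-1$, with weights $\min(w_e,Q^{i+2})$. The total weight of an edge $e$ over all the $G_i$ is at most $5w_e$. The weights within $G_i$ differ by a factor at most $n^{18}$. Apply Theorem 3.1 to each nontrivial component of $G_i$, after scaling. A graph dominated by $G_i$ has no edges between components, so we obtain a $p$-maximizer $H_i$ of $G_i$ with distortion $O(\log^{3-p}n)$.

Put $H=6\sum_iH_i$. Then $H\preceq_pO(\log^{3-p}n)\,G$. To verify property (i), let $B\preceq_pG$, and let $B_i$ consist of its edges between pairs of level $i$. It suffices to show that $B_i\preceq_p6G_i$.

Each edge of $B_i$ joins two different components of the subgraph of classes at least $i+1$. Summing $cut_B\le cut_G$ over these components shows that $B_i$ has total weight at most $n^2Q^{i+1}$.

Fix $x$, and let $W=\mathcal E_p(G_i,x)$. Each edge $uv$ spans the real interval between $x(u)$ and $x(v)$. Let $X_j$ be the union of the intervals spanned by the edges of class at least $j$. Their Lebesgue measures satisfy
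$$|X_i|^p\le n^4W/Q^i,\qquad|X_{i+2}|^p\le n^4W/Q^{i+2}.$$
Let $x'(u)$ be the measure of the part of $X_i\setminus X_{i+2}$ that lies below $x(u)$.

Edges of class at least $i+2$ contribute nothing to $\mathcal E_p(G,x')$. The classes $i-1$, $i$ and $i+1$ together contribute at most $W$. The lighter edges contribute at most $n^2Q^{i-1}|X_i|^p\le W$. So $\mathcal E_p(B_i,x')\le\mathcal E_p(G,x')\le2W$.

For a pair of level $i$, the interval between $x(u)$ and $x(v)$ lies in $X_i$. Hence $|x(u)-x(v)|\le|x'(u)-x'(v)|+|X_{i+2}|$, and
$$\mathcal E_p(B_i,x)\le2\,\mathcal E_p(B_i,x')+2n^2Q^{i+1}|X_{i+2}|^p\le6W.\qquad\square$$

### 5.2 Lower Bounds

Both proofs average $\mathcal E_2(H,f)$ over the translates of one function $f$. Property (ii) bounds the average from above, and property (i) bounds each term from below.

*Proof.* (of Theorem 3.2(b)) Let $G$ be the torus $\mathbb Z_s^2$, with $s=2^k$ and $k\ge2$. Let $|u-v|$ denote the $\ell_\infty$ distance on it. Let $H$ be a $p$-maximizer with distortion $\alpha$.

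Put $\theta=2-p\in(0,1]$. Call a binary digit position $j\ge0$ *free* if $\lfloor\theta(j+1)\rfloor>\lfloor\theta j\rfloor$. Let $C$ be the set of integers in $[0,s)$ whose other digits are zero. An aligned interval of length $2^j$ contains either $0$ or exactly $2^{\lfloor\theta j\rfloor}$ points of $C$. It follows that:

- $|C|=\Theta(s^\theta)$;
- a cyclic interval of length $y\ge1$ contains $O(y^\theta)$ points of $C$;
- an $O((2^j/s)^p)$ fraction of the vertices lie within distance $2^{j+1}$ of $C\times\{0\}$.

Let $f(u)=\ln(1+\mathrm{dist}(u,C\times\{0\}))$. Let $f_a(u)=f(u+a)$, for a uniformly random $a\in\mathbb Z_s^2$.

*Upper estimate.* Suppose that the nearer of $u+a$ and $v+a$ to $C\times\{0\}$ has $1+\mathrm{dist}\in[2^j,2^{j+1})$. Then $|f_a(u)-f_a(v)|\le\ln(1+|u-v|/2^j)$. Since $0<p<2$,
$$\mathbb E\,(f_a(u)-f_a(v))^2\le\sum_{j\ge0}O\big((2^j/s)^p\big)\ln^2\Big(1+\frac{|u-v|}{2^j}\Big)=O\big(|u-v|^p/s^p\big).$$
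Consider the four functions $s\cos(2\pi u_i/s)$ and $s\sin(2\pi u_i/s)$, for $i=1,2$. Each has $p$-energy $O(s^2)$ in $G$. On every pair $u,v$, one of them changes by $\Omega(|u-v|)$. By property (ii), $\sum H(u,v)|u-v|^p=O(\alpha s^2)$. Therefore
$$\mathbb E\,\mathcal E_2(H,f_a)=O(\alpha s^\theta). \tag{12}$$

*Lower estimate.* For each $c\in C$, choose a slope $\sigma$ uniformly in $[0,1]$. Follow the path through the points $(c+\lfloor\sigma y\rfloor,y)$, for $y=0,\dots,s/2$. Its $y$-th step consists of one vertical edge, followed by at most one horizontal edge. Let $B$ be the sum over $c$ of the expected unit edge between the two ends of the path.

An edge $e$ of the torus can occur in only one step, say step $y_e$. It can be used by $O(y_e^\theta)$ values of $c$, each with probability $O(1/y_e)$. So its expected load is $O(y_e^{1-p})$. For any vector $x$, Hölder's inequality bounds the $p$-th power of the change of $x$ along a path by
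$$\Big(\sum_e\frac1{y_e}\Big)^{p-1}\sum_{e=uv}y_e^{\,p-1}|x(u)-x(v)|^p,$$
where both sums run over the path. The first sum is $O(k)$. Taking expectations and summing over $c$ gives $B\preceq_pO(k^{p-1})\,G$.

The graph $B$ has total weight $|C|$, and $f$ changes by $\ln(1+s/2)=\Omega(k)$ across each of its edges. By property (i), $\mathcal E_2(H,f)=\Omega(s^\theta k^{3-p})$. Translating $B$ gives the same bound for every $f_a$. Comparison with (12) yields $\alpha=\Omega(k^{3-p})$. □

*Proof.* (of Theorem 3.2(c)) Let $G$ be the hypercube $\{0,1\}^k$, with $k$ large. Let $f_a(u)$ be the Hamming weight of $u\oplus a$, for a uniformly random $a$. The mean square of $f_a(u)-f_a(v)$ is the Hamming distance between $u$ and $v$. So $\mathbb E\,\mathcal E_2(H,f_a)$ is the sum of the $k$ coordinate cuts of $H$, which is at most $\alpha k2^{k-1}$.

Consider a uniformly random increasing path from Hamming weight $\lfloor k/2\rfloor$ to Hamming weight $\lfloor k/2\rfloor+\lfloor\sqrt k\rfloor$. Each of its steps is uniform over a layer of $\Omega(\sqrt k\,2^k)$ edges. These paths therefore carry a flow of value $\Omega(\sqrt k\,2^k)$ within unit capacities.

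The weighted graph $B$ of their endpoint pairs satisfies $B\preceq_1G$ and $\mathcal E_2(B,f_0)=\Omega(k^{3/2}2^k)$. By property (i), applied to the translates of $B$, we have $\mathcal E_2(H,f_a)=\Omega(k^{3/2}2^k)$ for every $a$. Hence $\alpha=\Omega(\sqrt k)$. □
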